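\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\LARGE\bf Optimal Deployment and Sample Complexity for Systems with Decision-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the noise in a dynamical system depends on the control in an unknown way, a robust design changes the very confidence sets it was designed for. Zhang, Ratliff and Dong showed that alternating calibration and robust design comes within $\delta$ of a performatively stable control after $(1-2\alpha)^{-1}\log(D/\delta)$ deployments, where $D$ is the initial error and the loop gain $\alpha$ is below $1/2$. This paper gives a method that needs only $\cO(\log(2D/\delta)+\log\log\frac{e}{1-\alpha})$ deployments for every $\alpha<1$, regardless of the horizon and the dimensions of the system. For horizon $T$, its total number of sample trajectories scales as $T^2/((1-\alpha)^2\delta^2)$. We prove matching lower bounds on the deployments and on the leading term of the sample count, so one method is optimal in both. The analysis uses only a local condition on the noise tails, and it needs no alignment of worst-case noises when the loss is smooth and concave in the noise.
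\end{abstract}

\section{Introduction}
Robust control requires a set that is likely to contain the disturbance. Such a set can be calibrated from sample trajectories, but if the disturbance is decision-dependent, it is valid only for the control that produced the samples. One therefore looks for a \emph{performatively stable} control, which is robustly optimal for the confidence set it induces. The search has two costs: the number of controls that must be deployed, and the number of trajectories collected under them.

Zhang, Ratliff and Dong \cite{zrd} formulated this problem and proposed empirical iterative refinement of performative control (E-IRPC). Their main result \cite[Theorem~5]{zrd} applies when a loop gain $\alpha$ is below $1/2$. It reduces an initial error $D$ to $\delta$ in $(1-2\alpha)^{-1}\log(D/\delta)$ deployments, each with a batch of order $T^3/(\alpha^2\delta^2)$ up to logarithms. Their contraction argument extends readily to $\alpha<1$, but the number of deployments is then proportional to $1/(1-\alpha)$.

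We replace this multiplicative factor by an additive double logarithm. For every $\alpha<1$, our method uses
\begin{equation}\label{eq_rounds}
\cO\Big(\log\frac{2D}{\delta}+\log\log\frac{e}{1-\alpha}\Big)
\end{equation}
deployments. For $\alpha\ge1/2$, both terms are necessary, even with unlimited samples. The same method attains the minimax total sample count for small $\delta$, up to an absolute constant.

The method exploits the fact that the gain of \cite{zrd} is built from a separate Lipschitz constant for each time step. As a result, the calibrated radii always lie in a box of known proportions around the stable radii. If refinement is slow, they lie near a corner of this box, and the direction of the solution is essentially a vector of signs. We show that either refinement reduces the residual superlinearly, or one further deployment reveals these signs and permits a long step.

Our setting belongs to \emph{performative prediction} \cite{perdomo}, where the distinction between deployments and samples was studied in \cite{mendler}. Iterative calibration of a scalar threshold under feedback appears in \cite{prc,mirza}. Closest to our statistical results is \cite{mahrous}, which proves that conformal prediction at a performative equilibrium has a sample cost quadratic in the inverse contraction gap. Its upper bound matches this up to logarithms, using a number of rounds proportional to the inverse gap. Our sample lower bound uses the same amplification of a two-point perturbation, and adds the sharp dependence on the horizon and the coverage level.

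The problem is also one of fixed-point computation. For general Euclidean contractions in high dimension, deterministic methods cannot avoid the factor $1/(1-\alpha)$ \cite{nemirovsky}. Ellipsoid methods replace it by a logarithm at a cost polynomial in the dimension \cite{sikorski}, and they were applied to performative stability in \cite{anagnostides}. The bound \eqref{eq_rounds} avoids both costs because it uses the coordinatewise constants.

\section{Problem Statement}
Following \cite{zrd}, consider
\[
x(t+1)=\hat f(t,x(t),u(t))+w(t),\quad t=0,\dots,T-1,
\]
where $\hat f$ and $x(0)$ are known and $w(t)\in\bbR^n$ has an unknown conditional law $\mathcal D_t(x(t),u(t))$. An open-loop control $\bu$ lists the input values and lies in a nonempty closed convex set $U$. Besides the product sets of \cite{zrd}, we allow an input to be held over several steps, in which case it is listed once. The sum of the stage and terminal costs is a known $C^1$ function $L(\bw,\bu)$ of the noise trajectory and the control. All norms are Euclidean.

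Fix $p\in(0,1/2]$ and put $q=p/T$. Let $Q(\bu)\in\bbR^T$ have entries
\[
Q_t(\bu)=\inf\{c:\bbP_{\bu}(|w(t)|>c)\le q\}.
\]
For radii $r\in\bbR_+^T$, define
\begin{align*}
B(r)&=\{\bw:|w(t)|\le r_t\text{ for all }t\},\\
G(r,\bv)&=\max_{\bw\in B(r)}L(\bw,\bv),\qquad
S(r)=\argmin_{\bv\in U}G(r,\bv).
\end{align*}
Under $\bu$, the set $B(Q(\bu))$ contains $\bw$ with probability at least $1-p$. We extend $S$ to $\bbR^T$ by replacing negative radii with zero. As in \cite{zrd}, we assume that the robust problem defining $S$ can be solved.

\begin{definition}[Stable and optimal controls \cite{zrd}]
A control $\bu_{PS}$ is \emph{performatively stable} if $\bu_{PS}=S(Q(\bu_{PS}))$. A control $\bu_{PO}$ is \emph{performatively optimal} if it minimizes $G(Q(\bu),\bu)$ over $U$.
\end{definition}

A \emph{deployment} selects a control and draws a batch of independent trajectories under it. We are given $\bu_0\in U$, a bound $D\ge|\bu_0-\bu_{PS}|$, a tolerance $\delta\in(0,D]$ and $\eta\in(0,1)$. The task is to return a control within $\delta$ of $\bu_{PS}$ with probability at least $1-\eta$. In \cite{zrd}, $\bu_0$ is the nominal control $S(0)$ and $\eta=p$.

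\section{Methods}
We iterate on the radii, through the map
\[
F=Q\circ S:\bbR^T\to\bbR^T.
\]
The method uses a Lipschitz bound $\kappa>0$ for $S$, Lipschitz bounds $\eps_t$ for $Q_t$ (not all zero), and a tail constant $h>0$. These are specified in Section~\ref{sec_prelim}. Write
\[
\eps=\Big(\sum_t\eps_t^2\Big)^{1/2},\quad
a_t=\frac{\eps_t}{\eps},\quad
\alpha=\kappa\eps,\quad \mu=1-\alpha.
\]

\subsection{Extrapolated Iterative Refinement}
Algorithm~\ref{alg_x}, which we call X-IRPC, keeps radii $r$, a distance scale $d$, and a bound $\theta d$ on the residual $|F(r)-r|$. The symbol $\hat Q_\xi(\bu)$ denotes an estimate of $Q(\bu)$ with target accuracy $\xi$, obtained from one deployment, and $\hat F_\xi(r)=\hat Q_\xi(S(r))$. We set
\[
\theta_0=2^{-24},\qquad \gamma=1-2^{-11},
\]
and use the conventions $\sgn0=1$ and $0/|0|=0$.

\begin{algorithm}
\caption{X-IRPC}\label{alg_x}
\begin{algorithmic}
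\State $r\gets\hat Q_{D/\kappa}(\bu_0)$,\quad $d\gets2D/\kappa$,\quad $\theta\gets2$
\While{$\kappa d>\delta$}
  \State $k\gets1/2$ if $\theta>\theta_0$, otherwise $k\gets\theta^{1/8}$
  \State $\zeta\gets\max\{k^2\theta,\mu\}$,\quad $\xi\gets2^{-11}\zeta d$
  \State $y\gets\hat F_\xi(r)$,\quad $z\gets\hat F_\xi(y)$
  \If{$k^2\theta>\mu$ and $|z-y|+\xi\le k\theta d$}
    \State $r\gets y$,\quad $\theta\gets k\theta$ \Comment{refinement}
  \Else \Comment{extrapolation}
    \State $\hat g\gets y+z-2r$
    \State $r'\gets r+(k^2d/8)\,\hat g/|\hat g|$
    \If{$\theta>\theta_0$}
      \State $r\gets r'$,\quad $\theta\gets2$
    \Else
      \State $y'\gets\hat F_\xi(r')$
      \State $v_t\gets a_t\sgn(y'_t-y_t)$ for all $t$
      \State $r''\gets r+(d/4)v$
      \State if $|\hat F_\xi(r'')-r''|\le18\theta^{1/4}d$, set $r\gets r''$
      \State $\theta\gets\theta^{1/16}$
    \EndIf
    \State $d\gets\gamma d$
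  \EndIf
\EndWhile
\State \Return $\hat\bu=S(r)$
\end{algorithmic}
\end{algorithm}

A \emph{pass} is one execution of the loop and uses at most four deployments. A \emph{phase} consists of the passes with a common value of $d$, namely some refinements followed by one extrapolation.

\subsection{Confidence Set Construction}\label{sec_cs}
The entries of $\hat Q_\xi(\bu)$ are defined like those of $Q(\bu)$, with the empirical law of a fresh batch in place of $\bbP_{\bu}$. The batch size is $N(\xi,\eta_\xi)$, where
\begin{gather}
N(\xi,\eta')=\Big\lceil\frac{24T^2}{ph^2\xi^2}\log\frac6{\eta'}
+\frac{12T}{p}\log\frac{4T}{\eta'}\Big\rceil,\label{eq_batch}\\
\eta_\xi=2^{-15}\eta\,\xi_*/\xi,\qquad \xi_*=2^{-11}\mu\delta/\kappa.\notag
\end{gather}
An estimate is \emph{accurate} if its error has norm at most $\xi$. If a conformal set for the output is wanted, the construction of \cite[Section~III-B]{zrd} can be applied to one more batch under $\hat\bu$.

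\section{Main Results}
We first analyze X-IRPC when all estimates are accurate, which covers the case of exact quantiles. We then account for sampling, and finish with the lower bounds.

\subsection{Preliminaries}\label{sec_prelim}
\begin{assumption}[Lipschitz robust design]\label{asm_s}
The loss is $\lambda$-strongly convex in $\bu$, and $S$ is $\kappa$-Lipschitz.
\end{assumption}
\begin{assumption}[Lipschitz quantiles]\label{asm_q}
Each $Q_t$ is $\eps_t$-Lipschitz on $U$.
\end{assumption}
\begin{assumption}[Local tail growth]\label{asm_tail}
For all $\bu$, $t$ and $s\in(0,1]$,
\begin{align*}
\bbP_{\bu}(|w(t)|>Q_t(\bu)+s/h)&\le q(1-s/2),\\
\bbP_{\bu}(|w(t)|>Q_t(\bu)-s/h)&\ge q(1+s/2).
\end{align*}
\end{assumption}

Assumption~\ref{asm_q} is taken from \cite{zrd}. That paper also requires a $C^1$ density and a positive nondecreasing hazard rate, and a uniform lower bound on this rate is implicit in its sample size. Such a lower bound $h$ already implies Assumption~\ref{asm_tail}, because the two probabilities are then at most $qe^{-s}$ and at least $\min\{1,qe^s\}$.

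The alignment assumption of \cite{zrd} is applied there to both true and empirical radii, in the following form (see step (ii) in the proof of its Theorem~3). We say that worst-case noises \emph{align} if, for all $\bv\in U$ and $r,r'\in\bbR^T_+$, the function $L(\cdot,\bv)$ has maximizers $\bw$ over $B(r)$ and $\bw'$ over $B(r')$ with $|\bw-\bw'|\le|r-r'|$.

\begin{lemma}[Sufficient conditions for Assumption~\ref{asm_s}]\label{lem_s}
Let $L$ be $\lambda$-strongly convex in $\bu$, and let $\nabla_{\bu}L$ be $\beta$-Lipschitz in $\bw$.
\begin{enumerate}
\item[(a)] If worst-case noises align, one can take $\kappa=\beta/\lambda$.
\item[(b)] If $L$ is concave in $\bw$ and $\nabla_{\bw}L$ is $\nu$-Lipschitz in $\bw$, with $\nu>0$, one can take $\kappa=(\beta+\sqrt{\beta^2+\lambda\nu})/(2\lambda)$ without alignment.
\end{enumerate}
\end{lemma}
Part (a) is essentially the estimate of \cite{zrd}. It shows that, in their setting, our $\alpha$ equals their gain $\alpha_1$.

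\begin{proof}
Taking positive parts is nonexpansive, so let $r,r'\ge0$. Put $\bv=S(r)$, $\bv'=S(r')$ and $\Delta=|\bv-\bv'|$.

(a) Let $\bv_s=\bv+s(\bv'-\bv)$. The functions $G(r,\bv_s)$ and $G(r',\bv_s)$ are Lipschitz in $s\in[0,1]$. At an interior point of differentiability, each has derivative $\ip{\nabla_{\bu}L(\bw,\bv_s)}{\bv'-\bv}$ for every corresponding maximizer $\bw$, since $L(\bw,\cdot)$ touches it from below. By alignment, their difference has derivative at most $\beta|r-r'|\Delta$ almost everywhere. By strong convexity, this difference increases by at least $\lambda\Delta^2$ over $[0,1]$. Hence $\lambda\Delta\le\beta|r-r'|$.

(b) By the minimax theorem, there are saddle points $(\bw,\bv)$ and $(\bw',\bv')$ for $r$ and $r'$. Let $g,g'$ be the values of $\nabla_{\bw}L$ at these points, with time blocks $g_t,g'_t$. Optimality gives $\ip g{\bw}=\sum_tr_t|g_t|$, so $\ip g{\bw'-\bw}\le\sum_t(r'_t-r_t)|g_t|$.

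The hypothesis on $\nabla_{\bu}L$ bounds mixed second differences of $L$ by $\beta$ times the product of the two increments. Thus $\nabla_{\bw}L$ is $\beta$-Lipschitz in $\bu$, and
\[
|\nabla_{\bw}L(\bw',\bv)-g|\ge Y:=(|g-g'|-\beta\Delta)_+.
\]
A concave function $\phi$ with $\nu$-Lipschitz gradient lies below its tangent at $\bw$ by at least $|\nabla\phi(\bw')-\nabla\phi(\bw)|^2/(2\nu)$ at $\bw'$ \cite[Theorem~2.1.5]{nesterov}. Therefore
\[
L(\bw',\bv)-L(\bw,\bv)\le\sum_t(r'_t-r_t)|g_t|-\frac{Y^2}{2\nu}.
\]
Add the same inequality with the two saddle points exchanged. By strong convexity, the left sides sum to at least $\lambda\Delta^2$, so
\begin{align*}
\lambda\Delta^2&\le|r-r'|(\beta\Delta+Y)-Y^2/\nu\\
&\le\beta\Delta|r-r'|+\nu|r-r'|^2/4.
\end{align*}
Solving for $\Delta$ gives the claim.
\end{proof}

\subsection{Locating the Fixed Point}
From now on, let Assumptions~\ref{asm_s} and~\ref{asm_q} hold with $\alpha<1$. Then
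\begin{equation}\label{eq_box}
|F_t(r)-F_t(r')|\le\alpha a_t|r-r'|,\qquad \sum_ta_t^2=1.
\end{equation}
So $F$ is an $\alpha$-contraction with a unique fixed point $r^*$. The unique stable control is $\bu_{PS}=S(r^*)$, and $r^*=Q(\bu_{PS})$.

In the next three lemmas, $r\ne r^*$ and
\[
s=|r^*-r|,\qquad \mathbf e=(r^*-r)/s,\qquad \rho\ge|F(r)-r|.
\]
Since $s-\rho\le|r^*-F(r)|\le s$, we have
\begin{equation}\label{eq_deficit}
s^2-|r^*-F(r)|^2\le2s\rho.
\end{equation}

\begin{lemma}[Two refinements give a direction]\label{lem_dir}
Let $b=F(F(r))-F(r)$ and $g=F(r)+F(F(r))-2r$. Then $|g|\le3\rho$ and
\[
\ip g{\mathbf e}\ge\max\{|b|^2/\rho,\ 2\mu s\}.
\]
\end{lemma}
\begin{proof}
Put $c=F(r)-r$. Then $g=2c+b$ and $|b|\le|c|\le\rho$, so $|b|\le|g|\le3\rho$. Put $A=F(r)-r^*$ and $A'=F(F(r))-r^*$, so that $A+A'=g-2s\mathbf e$. Both have norm at most $\alpha s$, which gives $\ip g{\mathbf e}\ge2\mu s$.

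By \eqref{eq_box}, $|b_t|\le a_t\rho$ and
\[
|A_t+A'_t|+|b_t|=2\max\{|A_t|,|A'_t|\}\le2a_ts.
\]
Consequently,
\begin{align*}
|g-2s\mathbf e|^2&\le4s^2-4s\sum_ta_t|b_t|+|b|^2\\
&\le4s^2-4s|b|^2/\rho+|g|^2.
\end{align*}
Expanding the left side gives $\ip g{\mathbf e}\ge|b|^2/\rho$.
\end{proof}

This direction may be almost orthogonal to $\mathbf e$. The next lemma turns a small gain in distance into an accurate direction.

\begin{lemma}[Sign recovery]\label{lem_sign}
Suppose $|r'-r^*|\le s-\Gamma$ with $\Gamma>0$. Let $y,y'$ be within $\rho/4$ of $F(r),F(r')$, respectively, and put $v_t=a_t\sgn(y'_t-y_t)$. Then $|v-\mathbf e|\le4\sqrt{\rho/\Gamma}$.
\end{lemma}
\begin{proof}
Let $b=r^*-F(r)$ and $\Delta_t=a_ts-|b_t|$. By \eqref{eq_box}, $\Delta_t\ge0$. With \eqref{eq_deficit}, this gives
\[
\sum_ta_t|b_t|\ge|b|^2/s\ge s-2\rho,\qquad \sum_ta_t\Delta_t\le2\rho.
\]
The errors $E_t=|y_t-F_t(r)|+|y'_t-F_t(r')|$ satisfy $\sum_ta_tE_t\le\rho/2$. Let $\sigma_t=\sgn(y'_t-y_t)$, and let $W=\{t:\sigma_tb_t<0\}$ be the set of wrong signs. For $t\in W$,
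\begin{align*}
|b_t|=\sigma_t(F_t(r)-r_t^*)&\le\sigma_t(F_t(r')-r_t^*)+E_t\\
&\le a_t(s-\Gamma)+E_t.
\end{align*}
Thus $a_t\Gamma\le\Delta_t+E_t$ on $W$, and $\sum_{t\in W}a_t^2\le5\rho/(2\Gamma)$. Using $\Gamma\le s$, we obtain
\begin{align*}
s\ip v{\mathbf e}\ge\ip vb-\rho
&\ge s-3\rho-2s\sum_{t\in W}a_t^2\\
&\ge s(1-8\rho/\Gamma).
\end{align*}
Both $v$ and $\mathbf e$ are unit vectors, so $|v-\mathbf e|^2\le16\rho/\Gamma$.
\end{proof}

The last lemma is a standard property of nonexpansive maps.

\begin{lemma}[Residual along the segment]\label{lem_seg}
Every $\bar r$ on the segment from $r$ to $r^*$ satisfies $|F(\bar r)-\bar r|\le\rho+\sqrt{s\rho/2}$.
\end{lemma}
\begin{proof}
Write $\bar r=(1-\tau)r+\tau r^*$, $A=F(\bar r)-F(r)$ and $A'=F(\bar r)-r^*$. Then $|A|\le\tau s$ and $|A'|\le(1-\tau)s$. By \eqref{eq_deficit}, the vector $V=(1-\tau)A+\tau A'$ satisfies
\begin{align*}
|V|^2&=(1-\tau)|A|^2+\tau|A'|^2-\tau(1-\tau)|A-A'|^2\\
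&\le\tau(1-\tau)\big(s^2-|r^*-F(r)|^2\big)\le s\rho/2.
\end{align*}
Finally, $F(\bar r)-\bar r=V+(1-\tau)(F(r)-r)$.
\end{proof}

\subsection{Convergence}
\begin{theorem}[Convergence with accurate estimates]\label{thm_conv}
Under Assumptions~\ref{asm_s} and~\ref{asm_q} with $\alpha<1$, X-IRPC always stops after at most
\[
R=\cO\big(\log(2D/\delta)+\log\log(e/\mu)\big)
\]
deployments, with an absolute implied constant. If all estimates are accurate, then $|\hat\bu-\bu_{PS}|\le\delta$.
\end{theorem}
\begin{proof}
Steps 1 and 2 hold whatever the estimates are.

\emph{Step 1: the schedule.} A refinement requires $k^2\theta>\mu$, so its new value $k\theta$ exceeds $2\mu$. An extrapolation never lowers $\theta$. Hence $2\mu\le\theta\le2$ throughout, and $\xi\le2^{-12}\theta d$. Over the refinements of one phase, $\zeta=k^2\theta$ lies in $(\mu,1/2]$ and at least halves each time. Therefore, within a phase,
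\begin{equation}\label{eq_sums}
\sum_{\text{refinements}}\xi\le2^{-11}d,\qquad
\sum_{\text{passes}}\mu/\zeta\le3.
\end{equation}

\emph{Step 2: the number of deployments.} There are at most $K=\cO(\log(2D/\delta))$ phases. Each has one extrapolation and at most $25$ refinements with $\theta>\theta_0$. To count the other refinements, let
\[
\Psi=\log\log\big(1/\min\{\theta,\theta_0\}\big)>0.
\]
A refinement with $\theta\le\theta_0$ raises $\Psi$ by $\log(9/8)$, and no refinement lowers it. An extrapolation lowers it by at most $\log16$. By Step 1, $\Psi\le\log\log(e/\mu)+\cO(1)$. So there are $\cO(K+\log\log(e/\mu))$ passes in total.

\emph{Step 3: the invariant.} Now let all estimates be accurate. We claim that
\begin{equation}\label{eq_inv}
|r-r^*|\le d,\qquad |F(r)-r|\le\theta d
\end{equation}
at the start of each phase and at termination. This implies the theorem, since $S$ is $\kappa$-Lipschitz. The residual of any point is at most twice its distance to $r^*$. Initially $|r-r^*|\le D/\kappa+\eps D\le d$, so \eqref{eq_inv} holds.

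A refinement preserves the second inequality, because $|F(y)-y|\le|z-y|+\xi$. It increases $|r-r^*|$ by at most $\xi$. By \eqref{eq_sums}, the extrapolation of the phase therefore starts with
\[
s=|r-r^*|\le(1+2^{-11})d,\qquad |F(r)-r|\le\rho:=\theta d.
\]

\emph{Step 4: the residual after extrapolation.} If $\theta>\theta_0$, then $\theta$ is reset to $2$, and the second inequality in \eqref{eq_inv} will follow from the first. If $\theta\le\theta_0$, the new residual is at most $19\theta^{1/4}d$, whether or not $r''$ is accepted. This is at most $\theta^{1/16}\gamma d$, because $\theta^{-3/16}\ge2^{9/2}>22$.

It remains to show that the new point is within $\gamma d$ of $r^*$. If $s<d/2$, this is clear, since the point moves by at most $d/4$. So assume $s\ge d/2$.

\emph{Step 5: the short step.} Take $b,g$ from Lemma~\ref{lem_dir}. We have $|y-F(r)|\le\xi$ and $|z-F(F(r))|\le2\xi$, so $|\hat g-g|\le3\xi$.

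If $k^2\theta>\mu$, the refinement test failed, so $|b|\ge k\rho-4\xi\ge0$ and $|b|^2/\rho\ge k^2\rho-8k\xi\ge\zeta d-4\xi$. If $k^2\theta\le\mu$, then $2\mu s\ge\zeta d$. In both cases, Lemma~\ref{lem_dir} gives
\[
\ip{\hat g}{\mathbf e}\ge\zeta d-7\xi\ge0.99k^2\rho,\qquad |\hat g|\le3.01\rho.
\]
Hence $\ip{\hat g/|\hat g|}{\mathbf e}\ge k^2/4$. The step length $k^2d/8$ is at most $k^2s/4$, so $|r'-r^*|^2\le s^2-k^4sd/32$. It follows that
\[
|r'-r^*|\le s-\Gamma,\qquad \Gamma=k^4d/64.
\]
If $\theta>\theta_0$, then $\Gamma=2^{-10}d$ and $|r'-r^*|\le\gamma d$, as required.

\emph{Step 6: the long step.} If $\theta\le\theta_0$, then $\Gamma=\sqrt\theta\,d/64$, and Lemma~\ref{lem_sign} gives $|v-\mathbf e|\le32\theta^{1/4}$. The point $\bar r=r+(d/4)\mathbf e$ lies between $r$ and $r^*$, and
\[
|r''-\bar r|\le8\theta^{1/4}d\le d/8.
\]
By Lemma~\ref{lem_seg},
\[
|F(r'')-r''|\le(\theta+\sqrt\theta+16\theta^{1/4})d\le17\theta^{1/4}d.
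\]
Thus $r''$ is accepted, and $|r''-r^*|\le s-d/4+d/8\le\gamma d$.
\end{proof}

\subsection{Finite Sample Results}
\begin{lemma}[Accuracy of a batch]\label{lem_batch}
Under Assumption~\ref{asm_tail}, the empirical quantile vector $\hat Q$ from $N=N(\xi,\eta')$ trajectories satisfies $\bbP(|\hat Q-Q(\bu)|>\xi)\le\eta'$. No independence across time steps is needed.
\end{lemma}
\begin{proof}
If $\hat Q_t>Q_t+s/h$, more than $Nq$ samples exceed $Q_t+s/h$. If $\hat Q_t<Q_t-s/h$, at most $Nq$ samples exceed $Q_t-s/h$. The binomial Chernoff bound, with $\mathrm{kl}(q,q')\ge(q-q')^2/(2\max\{q,q'\})$, gives
\[
\bbP(h|\hat Q_t-Q_t|>s)\le2e^{-Nqs^2/12},\quad 0<s\le1.
\]
Let $Z_t=\min\{1,h|\hat Q_t-Q_t|\}$. Integrating the tail gives $\mathbb E\,e^{NqZ_t^2/24}\le1+\int_1^\infty2y^{-2}dy=3$. By convexity of the exponential,
\[
\mathbb E\exp\Big(\frac{Nq}{24T}\sum_tZ_t^2\Big)\le3.
\]
Markov's inequality and a union bound over the truncations show that the failure probability is at most
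\[
3e^{-Nqh^2\xi^2/(24T)}+2Te^{-Nq/12}\le\eta'.\qedhere
\]
\end{proof}

We can now state the main theorem.

\begin{theorem}[Convergence of X-IRPC]\label{thm_main}
Let Assumptions~\ref{asm_s}--\ref{asm_tail} hold with $\alpha<1$. With probability at least $1-\eta$, X-IRPC returns $\hat\bu$ with $|\hat\bu-\bu_{PS}|\le\delta$. It always uses at most
\[
R=\cO\Big(\log\frac{2D}\delta+\log\log\frac e{1-\alpha}\Big)
\]
deployments, and its total number of trajectories is
\[
\cO\Big(\frac{\kappa^2T^2\log(2/\eta)}{ph^2(1-\alpha)^2\delta^2}
+\frac{RT}p\log\frac{2TD}{(1-\alpha)\delta\eta}\Big).
\]
The implied constants are absolute.
\end{theorem}
\begin{proof}
Give each deployment the weight $\omega=\xi_*/\xi$. Inside the loop, $\omega=(\mu/\zeta)\cdot\delta/(\kappa d)$. All weights, including the initial one, lie in $[2^{-11}\mu\delta/D,\,1]$. The sum of $\delta/(\kappa d)$ over the phases is at most $1/(1-\gamma)=2^{11}$. By \eqref{eq_sums}, every run satisfies
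\[
\sum\omega\le1+4\cdot3\cdot2^{11}\le2^{15}.
\]
Conditionally on the past, an estimate is inaccurate with probability at most $\eta_\xi=2^{-15}\eta\omega$, by Lemma~\ref{lem_batch}. The expected number of inaccurate estimates is therefore at most $\eta$, and Theorem~\ref{thm_conv} gives the first two claims.

Since $\omega^2\le\omega$ and $\omega^2\log(1/\omega)\le\omega$, the first terms of \eqref{eq_batch} sum to
\[
\frac{24T^2}{ph^2\xi_*^2}\sum\omega^2\log\frac{6\cdot2^{15}}{\eta\omega}
=\cO\Big(\frac{T^2\log(2/\eta)}{ph^2\xi_*^2}\Big).
\]
The remaining terms are bounded using the lower bound on $\omega$ and the fact that there are at most $R$ batches.
\end{proof}

The comparison of stable and optimal controls in \cite{perdomo} and \cite[Theorem~4]{zrd} carries over without alignment.

\begin{corollary}[Relating $\hat\bu$ and $\bu_{PO}$]
If $L$ is also $L_w$-Lipschitz in $\bw$, then with probability at least $1-\eta$, every performatively optimal control satisfies $|\hat\bu-\bu_{PO}|\le2L_w\eps/\lambda+\delta$.
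\end{corollary}
\begin{proof}
Every point of $B(r)$ is within $|r-r'|$ of $B(r')$, so $G$ is $L_w$-Lipschitz in $r$. With $\Delta=|\bu_{PS}-\bu_{PO}|$,
\begin{align*}
\tfrac\lambda2\Delta^2&\le G(r^*,\bu_{PO})-G(r^*,\bu_{PS})\\
&\le G(r^*,\bu_{PO})-G(Q(\bu_{PO}),\bu_{PO})\le L_w\eps\Delta.
\end{align*}
Now apply Theorem~\ref{thm_main}.
\end{proof}

\subsection{Lower Bounds}
Both lower bounds apply to adaptive randomized methods that know $\hat f$, $L$ and all constants in the assumptions. The examples have affine nominal dynamics, quadratic costs, zero-mean noise, aligned worst cases, and noise magnitudes with smooth densities and nondecreasing hazard rates.

\begin{theorem}[Necessary deployments]\label{thm_lb1}
Let $T\ge2$, $1/2\le\alpha<1$ and $\delta<D/6$. Take $\kappa=1$, $h=1/D$, $\eps_0=\eps_1=\alpha/\sqrt2$ and $\eps_t=0$ for $t\ge2$. Suppose a method uses at most $R$ deployments, of any batch size, and succeeds with probability at least $3/4$ on every system with these constants. Then
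\[
R\ge c\big(\log(D/\delta)+\log\log(e/\mu)\big)-C
\]
for absolute constants $c,C>0$.
\end{theorem}
\begin{proof}
\emph{The system.} Rescale so that $D=6$. One input $\bu=(u^0,u^1)\in[0,4]^2$ is held over the horizon, and $\bu_0=0$. The scalar state obeys $x(t+1)=(4-u^t)/2+w(t)$ for $t=0,1$. Later steps have a fixed noise law and no cost. Choose the costs so that
\[
L=\tfrac12\sum_{t=0,1}\big[(u^t+4)^2+(4-u^t+2w(t))^2\big].
\]
Then $\lambda=\beta=2$, the noise $w(t)=r_t$ is a worst case, and $S(r)_t=\min\{r_t,4\}$.

Write $\bu=(2,2)+(s+y,s-y)/\sqrt2$. For functions $H_1,H_2$ of $(s,y)$ with values in $[-1,1]$, let the noises be independent Laplace variables with
\[
(Q_0,Q_1)=(2,2)+(H_1+H_2,H_1-H_2)/\sqrt2.
\]
Their magnitudes have constant hazard rates, at least $\log(1/q)/4\ge h$. Assumption~\ref{asm_q} holds if $H_1\pm H_2$ are $\alpha$-Lipschitz, and the stable control then corresponds to the fixed point of $H=(H_1,H_2)$. Any batch can be simulated from $H(s,y)$, so we may let each deployment reveal this value exactly.

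\emph{Hidden signs.} Take lengths $\ell_0=1$ and $\ell_{j+1}\le\ell_j/16$, and independent uniform signs $b_0,\dots,b_J$. Put $c_0=0$ and $c_{j+1}=c_j+b_j\ell_{j+1}$. Let $\chi$ equal $1$ on $[0,1/4]$, equal $0$ on $[1/2,\infty)$, and be linear in between. Define
\begin{gather*}
\chi_j(y)=\chi(|y-c_j|/\ell_j),\quad
\tilde\chi_j(y)=\chi(2|y-c_j|/\ell_j),\\
I_j=\{y:|y-c_j|<\ell_j/2\},\quad
\psi=\sum_{j<J}b_j\ell_{j+1}\chi_j.
\end{gather*}
Both $\chi_j$ and $\tilde\chi_j$ vanish outside $I_j$ and equal $1$ on $I_{j+1}$. The two possible positions of $I_{j+1}$ inside $I_j$ are disjoint. Also $\psi=c_J$ on $I_J$.

\emph{First family.} Let $\ell_j=16^{-j}$, let $J$ be largest with $\ell_{J+1}>\delta$, and set
\[
H_1=0,\qquad H_2=\psi(y)+b_J\ell_{J+1}\chi_J(y).
\]
The $\chi_j$ vary on disjoint sets, so $H_2$ is $1/4$-Lipschitz. The fixed point is $(0,c_J+b_J\ell_{J+1})$.

\emph{Second family.} Let $\ell_{j+1}=\ell_j^2/512$, that is, $\ell_j=512^{1-2^j}$. Let $J$ be largest with $\ell_{J+1}\ge\mu$. With $\bar s$ the projection of $s$ onto $[-1,1]$, set
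\begin{gather*}
\phi=\tfrac1{32}\sum_{j\le J}\ell_j(1-\tilde\chi_j),\\
H_1=\alpha\bar s\,(1-\phi(y)^2)+b_J\mu\chi_J(y),\qquad H_2=\psi(y).
\end{gather*}
We have $0\le\phi\le1$ and $|\phi'|\le1/4$. Where $\chi_j$ varies, $\tilde\chi_j=0$ and hence $\phi\ge\ell_j/32$. On that set, the slope of $b_J\mu\chi_J\pm\psi$ has magnitude at most
\[
4\ell_{j+1}/\ell_j=\ell_j/128\le\alpha\phi/2.
\]
Outside these sets the slope is zero. Thus, almost everywhere,
\[
|\nabla(H_1\pm H_2)|^2\le\alpha^2(1-\phi^2)^2+\alpha^2\phi^2\le\alpha^2.
\]
Since $\phi(c_J)=0$, the fixed point is $(b_J,c_J)$.

\emph{Counting.} In either family, changing $b_J$ moves the stable control by more than $2\delta$. After a deployment at $(s,y)$, disclose every $b_j$ with $y\in I_j$. These signs form a prefix of the sequence and determine $H(s,y)$. Whether the prefix ends at $b_j$ depends only on $b_0,\dots,b_j$, so the undisclosed signs remain independent and uniform.

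If $i$ signs are known, at least $l\ge1$ new ones are disclosed only when $y\in I_{i+l-1}$. This has conditional probability at most $2^{1-l}$. So a deployment discloses at most two new signs in expectation, and $b_J$ is disclosed with probability at most $2R/(J+1)$. If it is not, the method succeeds with conditional probability at most $1/2$. Hence $3/4\le1/2+R/(J+1)$, which gives $R\ge(J+1)/4$.

The two families have $J=\log_{16}(D/\delta)-\cO(1)$ and $J=\log_2\log(e/\mu)-\cO(1)$. If a family has no admissible $J\ge0$, the corresponding term is bounded by an absolute constant. Averaging the two bounds completes the proof.
\end{proof}

\begin{theorem}[Necessary samples]\label{thm_lb2}
Fix $T\ge1$, $p\le1/2$, $\kappa,h>0$, $\alpha\in(0,1)$ and $\eta\le1/8$. Let $\eps_t=\alpha/(\kappa\sqrt T)$ and $\delta\le\min\{\kappa\sqrt T/(100h),D/13\}$. Suppose a method uses at most $N$ trajectories, in any number of deployments, and succeeds with probability at least $1-\eta$ on every system with these constants. Then
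\[
N\ge\frac{\kappa^2T^2}{625\,ph^2(1-\alpha)^2\delta^2}\log\frac1{4\eta}.
\]
\end{theorem}
\begin{proof}
\emph{The system.} Put $\ell=\log(1/q)>1/2$, $M=\kappa\sqrt T\ell/h$ and $c=2\kappa/\sqrt T$. The only free input is $u=u(0)\in[0,M]$, and the initial control is $M$. The state is two-dimensional. Let $x_1(1)=(M-u)/c+w_1(0)$, let $x_1(t+1)=x_1(t)+w_1(t)$ for $t\ge1$, and let $x_2(t+1)=w_2(t)$. The loss is
\[
L=\tfrac12(u+M)^2+\tfrac12\Big(M-u+c\sum_tw_1(t)\Big)^2,
\]
whose second term is the terminal cost $c^2x_1(T)^2/2$. Here $\lambda=2$, $\beta=2\kappa$, the noise $w(t)=(r_t,0)$ is a worst case, and
\[
S(r)=\min\Big\{M,\ \frac\kappa{\sqrt T}\sum_tr_t\Big\}.
\]

\emph{Two noise laws.} Let $\vartheta=25h\mu\delta/(\kappa\sqrt T)\le\mu/4$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,\ell-1/2]$ and to $1$ on $[\ell-1/4,\infty)$. For $i\in\{0,1\}$, let $Y_i\ge0$ have hazard rate $1+i\vartheta\chi$. In system $i$, each trajectory draws one copy of $Y_i$ and has
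\begin{gather*}
w(t)=\pm\frac{m(u)Y_i}{h\sqrt2}(1,1),\\
m(u)=\max\{1/2,\ 1-\alpha(1-u/M)\},
\end{gather*}
with independent fair signs. This fits the model, since $|w(t)|=\sqrt2|x_2(t)|$ for $t\ge1$. The hazard rate of $|w(t)|$ is nondecreasing and at least $h$.

The $(1-q)$-quantiles of $Y_0$ and $Y_1$ are $\ell$ and $\ell-\Delta$, where $\Delta=\vartheta\int_0^{\ell-\Delta}\chi$. This gives $\Delta\le\vartheta/2\le1/8$, and then $\Delta\ge\vartheta/8$. In both systems, $Q_t$ is Lipschitz with constant $\alpha\ell/(hM)=\eps_t$.

\emph{Separation.} The stable control of system $0$ is $M$. Put $\tau=\Delta/\ell\le\mu/4$. The stable control of system $1$ is $M(1-z)$, where
\[
1-z=(1-\tau)(1-\alpha z),\quad\text{so}\quad z=\frac\tau{\mu+\alpha\tau}\le\frac14.
\]
Since $4\tau/(5\mu)\le z\le\tau/\mu$, we have $2.5\delta\le Mz\le12.5\delta\le D$. Both systems are thus admissible, and the method distinguishes them with both error probabilities at most $\eta$.

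\emph{Information.} By Fubini's theorem,
\begin{align*}
\mathrm{KL}(Y_0\|Y_1)
&=\int_0^\infty\big[\vartheta\chi-\log(1+\vartheta\chi)\big]e^{-y}\,dy\\
&\le\tfrac12\vartheta^2e^{1/2-\ell}\le q\vartheta^2.
\end{align*}
The whole interaction is a randomized function of $N$ independent copies of $Y_i$. The Bretagnolle--Huber inequality \cite[Theorem~2.2]{tsybakov} states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $2\eta\ge\frac12e^{-Nq\vartheta^2}$, which is the claim.
\end{proof}

In summary, Lemma~\ref{lem_s} places the setting of \cite{zrd} within ours, and Theorem~\ref{thm_main} bounds the deployments and samples of X-IRPC for all $\alpha<1$. Theorem~\ref{thm_lb1} shows that the deployment bound has optimal order for $\alpha\ge1/2$ and $T\ge2$, in the model that permits a held input. Theorem~\ref{thm_lb2}, which needs no held input, matches the leading sample term in $\kappa$, $T$, $p$, $h$, $\alpha$, $\delta$ and $\eta$.

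\section{Conclusion}
We have determined the order of the deployment and sample costs of finding a performatively stable control. As the loop gain approaches one, the sample cost must grow like $(1-\alpha)^{-2}$, whereas the deployment cost grows only by an additive double logarithm. Our absolute constants are large and have not been optimized, and the method needs bounds on the initial error and on each $\eps_t$. Adapting to unknown bounds remains open, as does the treatment of losses whose robust design map is not Lipschitz.

\end{document}
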